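\documentclass[draftclsnofoot,onecolumn,11pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Vor}{\mathcal{V}}

\begin{document}
\title{Interactive Nearest Lattice Point Search: Optimal Rate Asymptotics for Fixed Speaking Orders and the Single-Shot Cost of the Hexagonal Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $n$ nodes observes one coordinate of a random vector. The nodes broadcast messages in a fixed order so as to find the nearest lattice point with error probability $\eps$. We assume that the source has a density bounded above and below on a box, and that its coordinates are independent given a variable of finite entropy. For every fixed dimension, every order in which all nodes speak, and every lattice with a slanted Voronoi wall in the box, the optimal rate is shown to be $(\kappa+o(1))\log^{(h)}(1/\eps)$ as $\eps\to0$. Both the number $h$ of iterated logarithms and the geometric constant $\kappa$ are given explicitly. A scalar protocol attains this rate, and the converse holds for randomized block codes of any length. We then consider zero-error single-shot protocols in the plane with unlimited interaction, for a uniform source on a large square and a lattice with a shortest vector along an axis. For the hexagonal lattice, the least transcript entropy exceeds the entropy of the answer by exactly $\log_2 3+1/3$ bits in the limit. Some lattices arbitrarily close to it cost strictly more.
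\end{abstract}

\section{Introduction}
In the distributed nearest lattice point problem, node $i$ of a network knows the coordinate $x_i$ of a vector $x\in\mathbb{R}^n$, and every node must learn the point of a lattice $\Lambda$ closest to $x$. Vaishampayan and Bollauf \cite{VB} asked for the best tradeoff between communication and error probability. They analyzed two protocols for $n=2$, both of which first find the Babai point \cite{BVC}. With two messages, the error probability of their protocol decays exponentially in the rate. With unboundedly many messages, their bit-exchange protocol has zero error at a finite average rate, and this rate is largest for the hexagonal lattice.

That work leaves open what happens between two messages and infinitely many, what happens for $n>2$, and whether other protocols do better. For fixed speaking orders, we answer all three questions to first order in the small-error limit. For unlimited interaction, we find the exact single-shot optimum for a family of planar lattices.

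Interactive source coding with a given number of messages was studied by Kaspi \cite{Kaspi} and by Ma and Ishwar \cite{MI}. Their formulas involve an optimization over auxiliary variables that can seldom be carried out. For the AND of two bits, the penalty for using $t$ messages is of order $t^{-2}$ \cite{BGPW}. Iterated logarithms are known to govern round tradeoffs for sparse disjointness \cite{ST} and for the expected cost of equality \cite{BCKWY}. The latter is the closest precedent for the order of growth that we obtain with two nodes. Our fixed-order protocol combines dyadic refinement, as in \cite{VB,LEG}, with the omission of fine quantization where it cannot affect the answer, as in \cite{VB,MGV}. The closest precedent for our planar converse is Vaishampayan's four-bit converse for comparing two uniform variables \cite{V}, which concerns one step of the protocol of \cite{VB}.

Our contributions are listed below. The first three assume the source model of Sec.~\ref{sec:model}, and that some wall of the partition is not perpendicular to an axis.
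\begin{itemize}
\item For a fixed speaking order that includes every node, the optimal rate is
$$(\kappa+o(1))\log^{(h)}(1/\eps),\qquad \eps\to0,$$
where $h$ and $\kappa$ are given by \eqref{eq:h} and \eqref{eq:kappa}. Block coding and randomization do not improve the leading term (Theorem~\ref{thm:main}). In particular, the two-message exponents of \cite{VB} are optimal. The result also covers a class of curved decision boundaries.
\item For a sufficiently fine lattice in general position and a cyclic order, each additional message lowers $\kappa$ by one until $\kappa=1$. The next message adds a logarithm and resets $\kappa$ to $n-1$ (Corollary~\ref{cor:cyclic}).
\item The order of growth holds uniformly over all speaking orders. A bounded rate is possible if and only if $h\ge\log^*(1/\eps)-O(1)$ (Theorem~\ref{thm:uniform}).
\item Consider zero-error single-shot search in the plane, with a uniform source on a large square and a shortest lattice vector along an axis. We find the exact entropy overhead of every such lattice whose rows are offset by one half. For the hexagonal lattice it is $1.918$ bits, against $2.418$ bits in \cite{VB}. Under optimal protocols the hexagonal lattice is \emph{not} the most expensive one (Theorem~\ref{thm:plane}).
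\end{itemize}

Sec.~\ref{sec:prelim} fixes notation and Sec.~\ref{sec:model} gives the model. The fixed-order protocol is described in Sec.~\ref{sec:protocol}, analyzed in Sec.~\ref{sec:calc}, and shown to be optimal in Sec.~\ref{sec:opt}. Unlimited interaction is treated in Sec.~\ref{sec:plane}. Secs.~\ref{sec:disc} and \ref{sec:summary} contain examples and conclusions. The longer proofs are in the appendices.

\section{Mathematical Preliminaries}
\label{sec:prelim}
We write $\log$ for the base-two logarithm, $\log^+$ for its positive part, and $H_b$ for the binary entropy in bits. For $K\subset\{1,\ldots,n\}$, $x_K$ is the corresponding subvector and $\proj_K$ is the map $x\mapsto x_K$. For $0<\eps\le1/2$ put
$$\ell_1=\log(1/\eps),\qquad \ell_{k+1}=\max\{1,\log \ell_k\}.$$
Thus $\ell_k=\log^{(k)}(1/\eps)$ for fixed $k$ and small $\eps$. The least $k$ with $\ell_k=1$ is $\log^*(1/\eps)$.

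\subsection{Schedules and Codes}
A \emph{schedule} is a sequence $\sigma=(\sigma_1,\ldots,\sigma_t)$ of nodes in which every node occurs. Let $K(v)=\{\sigma_1,\ldots,\sigma_v\}$.

Let $f$ be a function of the source $X$. In a code of block length $N$, node $i$ observes coordinate $i$ of $N$ independent copies of $X$. At position $v$, node $\sigma_v$ broadcasts a discrete message $M_v$. The message may depend on the node's observations, earlier messages, private randomness and common randomness $U$. At the end, each node estimates the $N$ values of $f$ from everything it knows. The code has error at most $\eps$ if, at every node, the expected fraction of wrong estimates is at most $\eps$. Its rate is $H(M_1,\ldots,M_t\mid U)/N$.

Let $R_\sigma(\eps)$ be the infimum of the rates of these codes over all $N$. Let $R^1_\sigma(\eps)$ be the infimum of the expected number of bits over deterministic codes with $N=1$ and prefix-free messages. Then $R_\sigma(\eps)\le R^1_\sigma(\eps)$.

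\subsection{Sweeps}
Fix a set $S$ of at least two nodes and put $\tau_0=t$. Suppose that every node of $S$ speaks at or before position $\tau_{k-1}$. Define
$$p_{i,k}=\max\{v\le\tau_{k-1}:\sigma_v=i\}\quad(i\in S),\qquad \tau_k=\min_{i\in S}p_{i,k}.$$
The positions $p_{i,k}$, $i\in S$, form \emph{sweep} $k$. Sweeps are numbered backward in time, and the last position of sweep $k+1$ is the first position of sweep $k$.

Let $h(S)\ge1$ be the number of sweeps obtained. Let $p_i(S)=p_{i,h(S)}$ be the turn of node $i$ in the earliest sweep. By construction, some node of $S$ has not spoken by position $\tau_{h(S)}$.

\section{Partition and Source Model}
\label{sec:model}
\subsection{Source Model}
The source $X$ takes values in a box, which we rescale to $[0,1]^n$. Its density lies between $1/D$ and $D$ for some $D<\infty$. We also assume that $X_1,\ldots,X_n$ are conditionally independent given a discrete variable $W$ with $H(W)<\infty$. This holds for independent coordinates. It also holds for densities that are constant on each of finitely many boxes, such as the Babai cells used in \cite{VB}.

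\subsection{Regular Partitions}
A function $f$ from $[0,1]^n$ to a finite set is \emph{regular} if there are finitely many triples $(g,S,G)$ as follows. The function $g$ is $C^1$ near the cube, depends only on $x_S$, and has nonzero gradient on its zero set. The set $G$ is a nonempty relatively open subset of $\{g=0\}\cap(0,1)^n$. Its closure $F$ is called a \emph{wall}, with \emph{support} $S=S(F)$. We require three properties.
\begin{enumerate}
\item[(R1)] At each point of $G$, $\partial_i g\ne0$ for all $i\in S$. Near that point, $f$ takes one value on $\{g>0\}$ and a different value on $\{g<0\}$.
\item[(R2)] For each nonempty $K$, the set $\proj_KF\setminus\proj_KG$ has Lebesgue measure zero.
\item[(R3)] On each closed dyadic subcube, $f$ is almost everywhere a function of the signs of those $g$ whose walls meet the subcube.
\end{enumerate}

The nearest point map of any lattice is regular. Take $G$ to be the part of the relative interior of a Voronoi facet that lies in the open cube, and take $g$ affine. Then $S$ is the set of nonzero coordinates of the relevant vector of that facet. Property (R2) holds because $\proj_KG$ is convex. For (R3), fixing the signs inside a subcube leaves an open convex set that meets no wall.

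Another example is $f=\operatorname{sign} g$, where $g$ is an irreducible polynomial whose zero set is nonsingular and meets the open cube. Here $S$ is the set of variables of $g$. To obtain $G$, remove the zeros of the derivatives $\partial_ig$, $i\in S$, which meet $\{g=0\}$ in dimension at most $n-2$. Property (R2) holds because $\proj_KG$ is semialgebraic.

\subsection{Height and Coefficient}
A wall is \emph{slanted} if $|S(F)|\ge2$. If there is no slanted wall, the nodes can announce all the signs with a bounded number of bits. Through Sec.~\ref{sec:opt} we assume that $f$ is regular and has a slanted wall. Define
\begin{equation}\label{eq:h}
h=\min\{h(S(F)):F\text{ slanted}\}.
\end{equation}
A slanted wall attaining the minimum is \emph{critical}. For a critical $F$ and $i\in S(F)$, put $K_{F,i}=K(p_i(S(F)))$. Define
\begin{equation}\label{eq:kappa}
E_i=\bigcup_{F\text{ critical},\ i\in S(F)}\{x:x_{K_{F,i}}\in\proj_{K_{F,i}}F\},\qquad
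\kappa=\sum_{i=1}^n\PP\{X\in E_i\}.
\end{equation}
Informally, $E_i$ is the event that a critical wall cannot be ruled out by the nodes that have spoken when node $i$ takes its turn in the earliest sweep.

If $S(F)\subset K_{F,i}$, the corresponding term of $E_i$ lies in $\{g=0\}$ and is a null set. Otherwise it has nonempty interior, by (R1). The second case occurs for the first speaker of the earliest sweep, so $\kappa>0$.

Outside Sec.~\ref{sec:plane} and Appendix~\ref{app:plane}, $C$ denotes a positive constant that may change from line to line. It may depend on $f$ and the source, but not on $\eps$, $\sigma$ or the code.

\section{Description of the Fixed-Order Protocol}
\label{sec:protocol}
Signs belonging to walls with $|S|=1$ are announced directly. The other signs are found as follows.

\subsection{Finding One Sign}
Let $F$ be slanted and let $k\le h(S(F))$. For a constant integer $b_0$, put
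$$b_k=\lceil\ell_k\rceil+b_0,\qquad b_j=\lceil2\ell_j\rceil+b_0\quad(1\le j<k).$$
The routine $\mathrm{Sign}(F,k)$ uses sweeps $k,k-1,\ldots,1$ of $S=S(F)$. In sweep $j$, each node of $S$ sends the first $b_j$ binary digits of its coordinate. This locates $X_S$ in a closed dyadic cube. If the cube misses $\{g=0\}$, the sign is known and the routine stops. Otherwise sweep $j-1$ begins, within the message that ended sweep $j$. The routine fails if the sign is still unknown after sweep $1$.

\subsection{The Full Protocol}
At its first turn, each node sends the first $\lceil\ell_{h+1}\rceil$ digits of its coordinate. We call these the coarse digits. The nodes then run $\mathrm{Sign}(F,h+1)$ for each noncritical slanted wall and $\mathrm{Sign}(F,h)$ for each critical wall. The routines run in parallel, and no digit is sent twice.

One change is made for a critical wall $F$. In sweep $h$, node $i$ sends its digits only if the closed coarse cube of $X_{K_{F,i}}$ meets $\proj_{K_{F,i}}F$. Otherwise the routine for $F$ is abandoned. All these decisions depend on bits already broadcast, so the messages are prefix-free.

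\section{Error Probability and Communication Rate Calculations}
\label{sec:calc}
\begin{theorem}\label{thm:ach}
For every schedule and every $\eps\le1/2$, $R^1_\sigma(\eps)\le C\ell_h$. For a fixed schedule, $R^1_\sigma(\eps)\le(\kappa+o(1))\ell_h$ as $\eps\to0$.
\end{theorem}
\begin{IEEEproof}
The zeros of $g$ in the cube form a compact subset of a $C^1$ hypersurface. Hence the dyadic cube of side $2^{-b}$ containing $X_S$ meets them with probability at most $C2^{-b}$. So $\mathrm{Sign}(F,k)$ fails with probability at most $C2^{-b_0}\eps$. Choose $b_0$ so that the sum of these bounds over all walls is at most $\eps$.

Suppose $k\le\log^*(1/\eps)$. The expected number of bits sent after sweep $k$ is at most
\begin{equation}\label{eq:later}
\sum_{j<k}nb_j\,C2^{-b_{j+1}}\le C\Big(1+\sum_{j<k-1}\frac1{\ell_j}\Big)\le C,
\end{equation}
because $\ell_j=2^{\ell_{j+1}}$ for $j<k-1$. Running the unmodified routine for every slanted wall with $k=\min\{h,\log^*(1/\eps)\}$ proves the first claim.

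For the second claim, use the full protocol. If the routine for $F$ is abandoned, the coarse cube of $X$ misses $F$, and by (R3) that sign is not needed. The error probability is therefore at most $\eps$.

The coarse digits and the noncritical walls cost $O(\ell_{h+1})$ bits on average. In the earliest sweeps of all critical walls together, node $i$ sends at most $\ell_h+O(1)$ digits. It does so only if $X$ is within one coarse mesh width of the compact set $E_i$ in the maximum norm. The probability of this event tends to $\PP\{X\in E_i\}$. The later sweeps are bounded by \eqref{eq:later}.
\end{IEEEproof}

\section{Optimality of the Protocol}
\label{sec:opt}
For the converse, we run an arbitrary code on inputs drawn from a wall, although walls have probability zero. A small error probability forces some node to reveal much about such an input. A small rate then forces every other node of the support to have revealed about the logarithm of that amount already. Repeating this step carries the requirement back to the start of the schedule. There, some node of the support has not yet spoken, so the conclusion applies to ordinary inputs too.

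\subsection{Reduction to One Letter}
For a protocol with $N=1$, let $\pi_v$ consist of the common randomness and the first $v$ messages. Let $\PP$ and $\EE$ refer to a run on the source. Let $\PP_0$ and $\EE_0$ refer to a run on a uniform input. Let $a_{i,v}(\cdot)$ be the conditional density of $X_i$ given $\pi_v$ under $\PP_0$, and write $a_{i,v}$ for its value at $X_i$.

\begin{lemma}\label{lem:one}
From a code of rate $R$ and error $\eps$, one obtains a randomized protocol with $N=1$ and the same schedule that has the following properties, with $J=R+C$.
\begin{enumerate}
\item[(a)] Given $X=x$, the law of $\pi_v$ has density $\prod_ia_{i,v}(x_i)$ with respect to its $\PP_0$-law. This holds almost surely under any input law with absolutely continuous one-dimensional marginals. The function $a_{i,v}(\cdot)$ starts at $1$ and changes only when node $i$ speaks.
\item[(b)] Some randomized function of $\pi_t$ equals $f(X)$ with $\PP_0$-probability at least $1-3D\eps$.
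\item[(c)] $\sum_i\EE\log^+a_{i,v}\le J$ for every $v$.
\item[(d)] $\PP\{a_{i,t}\le a_{i,v}/B\}\le1/B$ for all $i$, $v$ and $B>0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:one}.
\end{IEEEproof}

\subsection{Running the Protocol on a Wall}
Fix a slanted wall and a point of its set $G$. Choose an open box around the point, so small that the conclusions of (R1) hold throughout its closure. The part $\Sigma$ of $\{g=0\}$ in this box is a \emph{patch}. Let $\nu$ be normalized surface measure on $\Sigma$, and let $\PP_\nu$ refer to a run with input law $\nu$.

For each $i\in S$, the patch is a graph over an open set of the remaining coordinates $x_{-i}$. On that open set, the $\nu$-marginal of $x_{-i}$ has a bounded positive density. Since $|S|\ge2$, Lemma~\ref{lem:one}(a) applies to $\nu$. Constants may now depend on the patch.

\begin{lemma}\label{lem:prop}
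For distinct $i,j\in S$, any position $v$, and $A,B>0$,
$$\PP_\nu\{a_{i,v}\le A,\ \log a_{j,v}\ge B\}\le CJA/B.$$
\end{lemma}
\begin{IEEEproof}
Write the probability using Lemma~\ref{lem:one}(a), and bound the factor $a_{i,v}(x_i)$ by $A$. The resulting integrand does not involve $x_i$. The probability is thus at most
$$CA\,\EE_0\int\mathbf 1\{\log a_{j,v}(x_j)\ge B\}\prod_{k\ne i}a_{k,v}(x_k)\,dx_{-i}
=CA\,\PP_0\{\log a_{j,v}\ge B\}.$$
Now use $\PP_0\le D\,\PP$, Lemma~\ref{lem:one}(c) and Markov's inequality.
\end{IEEEproof}

\begin{lemma}\label{lem:base}
Let $i,j\in S$ be distinct, and suppose node $i$ does not speak after position $v$. For $A,B>0$,
$$\PP_\nu\{a_{i,v}\le A,\ a_{j,v}\le B\}\le C\sqrt{AB\eps}.$$
\end{lemma}
\begin{IEEEproof}
Fix $\pi_v$ and all coordinates other than $x_i$ and $x_j$. The section of the patch is a monotone curve $x_i=\vartheta(y)$, where $y=x_j$ ranges over an interval and $|\vartheta'|\ge1/C$. On this interval put
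$$\alpha(y)=a_{i,v}(\vartheta(y))\mathbf 1\{a_{i,v}(\vartheta(y))\le A\},\qquad
\beta(y)=a_{j,v}(y)\mathbf 1\{a_{j,v}(y)\le B\},$$
$$m(y)=\min\Big\{\int_{y'<y}\alpha,\ \int_{y'>y}\alpha\Big\}.$$
Let $\langle\cdot\rangle$ denote the $\PP_0$-average over the quantities we fixed. By Lemma~\ref{lem:one}(a), the probability to be bounded is at most $C\langle\int\alpha\beta\rangle$.

Given $\pi_v$ and $x_{-i}$, the estimate in Lemma~\ref{lem:one}(b) is independent of $X_i$. The correct answers on the two sides of $\vartheta(y)$ differ. So the conditional error probability under $\PP_0$ is at least $m(y)/C$. It follows that $\langle\int\beta m\rangle\le C\eps$.

For $\xi>0$, the integral of $\alpha$ over $\{m\le\xi\}$ is at most $2\xi$. Splitting the range of integration gives
$$\int\alpha\beta\le2\xi B+\frac A\xi\int\beta m.$$
Average this inequality and take $\xi=\sqrt{A\eps/B}$.
\end{IEEEproof}

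\subsection{The Optimal Rate}
\begin{theorem}\label{thm:main}
Let the source be as in Sec.~\ref{sec:model}, and let $f$ be regular with a slanted wall. For every fixed schedule,
$$\lim_{\eps\to0}\frac{R_\sigma(\eps)}{\log^{(h)}(1/\eps)}
=\lim_{\eps\to0}\frac{R^1_\sigma(\eps)}{\log^{(h)}(1/\eps)}=\kappa .$$
\end{theorem}

\begin{theorem}\label{thm:uniform}
Under the same assumptions, there is a constant $C$ such that, for all schedules and all $\eps\le1/2$,
$$\ell_h/C-C\le R_\sigma(\eps)\le R^1_\sigma(\eps)\le C\ell_h .$$
Hence schedules depending on $\eps$ admit a bounded rate as $\eps\to0$ if and only if $h\ge\log^*(1/\eps)-O(1)$.
\end{theorem}
\begin{IEEEproof}
The upper bounds are Theorem~\ref{thm:ach}. Both lower bounds are proved in Appendix~\ref{app:conv}.
\end{IEEEproof}

\begin{corollary}\label{cor:cyclic}
Let $f$ be the nearest point map of a lattice in $\mathbb{R}^n$, $n\ge2$, with the source as in Sec.~\ref{sec:model}. Suppose that no relevant vector has a zero coordinate, and that the diameter of the Voronoi cell is less than every side of the source box. Let the nodes speak cyclically, for a total of $t\ge n$ messages. Write $t-1=h(n-1)+r$ with $0\le r\le n-2$. Then
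$$R_\sigma(\eps)=(n-1-r+o(1))\log^{(h)}(1/\eps).$$
\end{corollary}
\begin{IEEEproof}
Every wall has full support, and $\tau_k=t-k(n-1)$. There are thus $h$ sweeps, the earliest occupying positions $r+1,\ldots,r+n$. The nodes speaking there at positions $n$ or later have null sets $E_i$. Every axis-parallel line through the open box meets a wall. Hence $\PP\{X\in E_i\}=1$ for each of the other $n-1-r$ nodes.
\end{IEEEproof}

\section{Unlimited Interaction in Two Dimensions}
\label{sec:plane}
\subsection{Lattices and Overhead}
We use the lattices of \cite{VB}, with basis $(1,0)$ and $(\rho\cos\theta,\rho\sin\theta)$, where $\rho\ge1$ and $0<c:=\rho\cos\theta\le1/2$. The hexagonal lattice has $\rho=1$ and $c=1/2$.

Let $X$ be uniform on $[0,T]^2$. Let $H_T$ be the infimum of the transcript entropy over single-shot protocols that halt almost surely and give both nodes the nearest lattice point with probability one. Messages may be arbitrary measurable functions, and their number is unrestricted. The \emph{overhead} is
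$$\Gamma(\Lambda)=\liminf_{T\to\infty}\Big[H_T-\log\frac{T^2}{\det\Lambda}\Big].$$
Up to $o(1)$, the subtracted term is the entropy of the answer. It is also the entropy of the Babai point. Put
$$q=\frac{c(1-c)}{\rho^2-c^2},\qquad L=\frac{1-q}{2q}=\frac{\rho^2-c}{2c(1-c)}\ge1 .$$
In this notation, the overhead of the protocol in \cite[Thm.~5]{VB} is $H_b(q)+4q+qH_b(c)/2$.

The Voronoi cell is a rectangle with triangles of height $c(1-c)/(\rho\sin\theta)$ attached above and below. Rescale the vertical axis so that this height is $1$, which changes no entropy. The cell becomes
\begin{equation}\label{eq:cell}
\Vor=\{(x,y):|x|<\tfrac12,\ -L-u(-x)<y<L+u(x)\},\quad
u(x)=\min\Big\{\frac{\frac12+x}{c},\frac{\frac12-x}{1-c}\Big\}.
\end{equation}
Its area is $2L+1=1/q$. The function $u$ maps the uniform law on $(-\frac12,\frac12)$ to the uniform law on $(0,1)$. Extend it with period $1$. The plane splits into \emph{flat} horizontal bands of height $2L$, one around each lattice row, and \emph{zigzag} bands of height $1$ between them.

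\subsection{The Protocols}
The protocols compare first and name the lattice point last.

\emph{General offset.} Node 2 names its band. In a flat band, node 1 replies with the column of the nearest point. In the zigzag band above row $k$, node 2 holds its height $z\in(0,1)$ within the band, and node 1 holds $s=u(x-kc)$. They exchange binary digits of $z$ and $s$ until the digits differ. The nearest point is in row $k$ if $z<s$, and in row $k+1$ otherwise. Node 1 then sends the column.

\emph{Offset $c=1/2$.} Here we use the splitting into even and odd rows, as in the decoding of a union of cosets \cite{CS}. Node 2 first says only whether its band is flat. If it is, the row and column are sent. If not, let $z$ be the distance from $y$ to the flat band of the adjacent even row, and let $s=u(x)$. Since $u$ is even, the nearest point is in that even row exactly when $z<s$. The nodes compare $z$ and $s$ as before. Only then does node 2 send the row and node 1 the column.

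\begin{theorem}\label{thm:plane}
For the lattices of this section the following statements hold.
\begin{enumerate}
\item[(a)] $H_b(q)+3q\le\Gamma(\Lambda)\le H_b(q)+4q$.
\item[(b)] If $c=1/2$, then $\Gamma(\Lambda)=H_b(q)+3q$. For the hexagonal lattice this equals $\log3+1/3$.
\item[(c)] There is an absolute constant $\gamma>0$ such that, for $1/3\le c<1/2$ and $\delta=1/2-c$,
$$\Gamma(\Lambda)\ge H_b(q)+3q+\gamma q\delta\log\frac1{2\delta}-2\delta .$$
\end{enumerate}
Consequently, every lattice with $\rho=1$ and sufficiently small $\delta>0$ has a strictly larger overhead than the hexagonal lattice.
\end{theorem}
\begin{IEEEproof}
Run either protocol on the whole plane, and let $m(X)$ be the area of the set of inputs with the same transcript as $X$. In a flat band, $m(X)=2L$. Suppose instead that the comparison ends at digit $j$. Then $m(X)=4^{-j}$ in the first protocol. In the second, $m(X)=2\cdot4^{-j}$, since the upper and lower triangles of a cell share their transcripts.

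The triangles occupy a fraction $q$ of each cell, and on them $j$ has mean $2$. The cells meeting the square number $(1+o(1))T^2/\det\Lambda$. Apply Gibbs' inequality with weights proportional to $m$. For the first protocol, the overhead is at most
$$\log(1/q)-(1-q)\log(2L)+4q=H_b(q)+4q .$$
For the second it is smaller by $q$. These upper bounds hold for the limit superior as well.

The lower bounds in (a) and (c) are proved in Appendix~\ref{app:plane}, and (b) follows. Finally, $\rho=1$ gives $q=c/(1+c)$. Thus $H_b(q)+3q=\log3+1/3-O(\delta)$, and the term $\delta\log(1/2\delta)$ in (c) dominates for small $\delta$.
\end{IEEEproof}

\begin{remark}
The messages of these protocols identify unions of intervals. The converse must therefore allow arbitrary measurable product sets as transcript classes, and it does.
\end{remark}

\section{Numerical Results and Discussion}
\label{sec:disc}
Take the source to be uniform on a Babai cell of a planar lattice, as in the second stage of \cite{VB}. With $t\ge2$ alternating messages we have $h=t-1$. The coefficient $\kappa$ is the fraction of the first speaker's axis covered by projections of slanted walls. It equals $1-c$ if node 1 starts and $q$ if node 2 starts. For $t=2$ these are the constants obtained in \cite{VB}. Theorem~\ref{thm:main} shows that no block code improves them, and that the same constants apply for every larger $t$.

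For three nodes and a lattice as in Corollary~\ref{cor:cyclic}, the leading terms are as follows.
\begin{center}
\begin{tabular}{c|ccccc}
messages $t$ & 3 & 4 & 5 & 6 & 7\\ \hline
optimal rate & $2\ell_1$ & $\ell_1$ & $2\ell_2$ & $\ell_2$ & $2\ell_3$
\end{tabular}
\end{center}

For unlimited interaction and $c=1/2$, the overheads in bits are as follows.
\begin{center}
\begin{tabular}{c|ccc}
$\rho$ & 1 & 2 & 3\\ \hline
protocol of \cite{VB} & 2.418 & 0.653 & 0.316\\
optimum & 1.918 & 0.553 & 0.273
\end{tabular}
\end{center}

The hexagonal lattice maximizes $q$. It therefore has the largest leading term for every fixed alternating schedule that starts with node 2, in agreement with \cite{VB}. With unlimited interaction, its mirror symmetry lets one comparison serve both triangles of a cell. Breaking that symmetry slightly costs more than the accompanying decrease in $q$ saves.

\section{Summary and Conclusions}
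\label{sec:summary}
For the sources and partitions of Sec.~\ref{sec:model}, we have found the leading term of the optimal rate for every fixed speaking order, with a converse that covers block codes. In the plane, we have found the exact zero-error single-shot overhead when $c=1/2$, and shown that the hexagonal lattice does not maximize the overhead.

The first result keeps $n$ fixed and does not cover speaking orders chosen adaptively. The planar converse does not cover block codes. The exact overhead for $0<c<1/2$, and the lattice that maximizes it, remain open.

\appendices
\section{Proof of Lemma~\ref{lem:one}}
\label{app:one}
We use the conditioning argument of \cite{BJKS}. Attach to each letter $X^k$ its variable $W^k$. Write $\mathbf W$ for all of these variables, $\mathbf W^{-k}$ for all but the $k$th, and $M$ for all the messages.

The new protocol draws $U$, a uniform index $k$, and $\mathbf W^{-k}$ as common randomness. The nodes place their inputs in letter $k$. They sample their coordinates of the other letters privately, which is possible by conditional independence. They then run the code. Each node has error probability at most $\eps$ on letter $k$. The letters are independent given $\mathbf W$, so
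$$I(X;\pi_t)=\frac1N\sum_kI(X^k;M\mid \mathbf W^{-k},U)
\le H(W)+\frac1N\sum_kI(X^k;M\mid\mathbf W,U)\le H(W)+R .$$

(a) Given the common randomness, the probability of a message sequence is a product of one factor for each node. The factor of node $i$ depends only on $x_i$ and changes only at its turns. Normalizing that factor to have integral one gives $a_{i,v}(\cdot)$. A factor with integral zero vanishes for almost every $x_i$. Such sequences have probability zero under the stated input laws.

(b) Let $Z_1,Z_2$ be the estimates of nodes 1 and 2. Under $\PP_0$ each is wrong with probability at most $D\eps$, and they are independent given $\pi_t$. Draw $Z$ from the $\PP_0$-law of $Z_2$ given $\pi_t$. Then $\PP_0\{Z\ne Z_1\}=\PP_0\{Z_2\ne Z_1\}\le2D\eps$. So $Z$ is wrong with probability at most $3D\eps$.

(c) By (a), $\sum_i\EE\log a_{i,v}$ equals $I(X;\pi_v)$ plus the relative entropy of the $\PP$-law of $\pi_v$ with respect to its $\PP_0$-law. This relative entropy is at most $\log D$. Also $-a\log a\le1$ on $[0,1]$, so the negative part of each $\log a_{i,v}$ has $\PP$-mean at most $D$. Take $J=R+H(W)+\log D+nD$.

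(d) When node $i$ sends a message $m$, the quantity $1/a_{i,v}$ is multiplied by the ratio
$$\PP_0\{m\mid\pi_v\}/\PP\{m\mid\pi_v,X\}.$$
Given $\pi_v$ and $X$, this ratio has mean at most one. Hence $\EE[a_{i,v}/a_{i,t}]\le1$, and Markov's inequality applies.

\section{Lower Bounds in Theorems~\ref{thm:main} and \ref{thm:uniform}}
\label{app:conv}
Fix a critical wall and a patch of it. For $1\le k\le h$ define
$$\cA_k=\Big\{\max_{j\in S}\log a_{j,\tau_k}\ge\ell_k/3\Big\}.$$
We may assume that $\ell_h$ exceeds a large constant, since otherwise the lower bound of Theorem~\ref{thm:uniform} is trivial.

Node $\sigma_{\tau_1}$ does not speak after $\tau_1$. Lemma~\ref{lem:base} with $A=B=\eps^{-1/3}$ therefore gives $\PP_\nu(\cA_1^c)\le C\eps^{1/6}$.

Let $k<h$ and $i=\sigma_{\tau_{k+1}}$. By the definition of the sweeps, $a_{i,\tau_k}=a_{i,\tau_{k+1}}$. On $\cA_k\setminus\cA_{k+1}$ we thus have $a_{i,\tau_k}<\ell_k^{1/3}$, while $\log a_{j,\tau_k}\ge\ell_k/3$ for some $j\ne i$ in $S$. By Lemma~\ref{lem:prop}, this event has probability at most $CJ\ell_k^{-2/3}$. Hence
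\begin{equation}\label{eq:chain}
\PP_\nu(\cA_k^c)\le C\eps^{1/6}+CJ\sum_{r<k}\ell_r^{-2/3},\qquad 1\le k\le h .
\end{equation}

\subsection{Theorem~\ref{thm:uniform}}
Some $i\in S$ has not spoken by $\tau_h$, so $a_{i,\tau_h}=1$. Lemma~\ref{lem:prop} gives $\PP_\nu(\cA_h)\le CJ/\ell_h$. Since $\ell_h$ is large, we have $\ell_r^{2/3}\ge2\ell_{r+1}$ for $r<h$. The sum in \eqref{eq:chain} is then at most $1/\ell_h$, and the first term is at most $1/2$. Adding the bounds for $\cA_h$ and $\cA_h^c$ gives $1/2\le CJ/\ell_h$.

One patch for each of the finitely many walls serves all schedules. The constant is therefore independent of $\sigma$.

\subsection{Theorem~\ref{thm:main}}
Fix $\sigma$ and take any sequence of codes with $\eps\to0$. We may assume $J=O(\ell_h)$. Let $F$ be critical and $i\in S=S(F)$. Put $p=p_i(S)$ and $K=K(p)$, and suppose $S\not\subset K$. The remaining pairs $(F,i)$ contribute only null sets to \eqref{eq:kappa}. We claim that, for every patch of $F$,
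\begin{equation}\label{eq:claim}
\PP_\nu\{\log a_{i,p}<\ell_h-2\ell_{h+1}\}\to0 .
\end{equation}

If $h=1$, then $p$ is the last turn of node $i$, and $a_{j,p}=1$ for $j\in S\setminus K$. Apply Lemma~\ref{lem:base} with $A=1/(\eps\ell_1^2)$ and $B=1$.

If $h\ge2$, then $\PP_\nu(\cA_{h-1})\to1$ by \eqref{eq:chain}. Also $a_{i,p}=a_{i,\tau_{h-1}}$. When both $\cA_{h-1}$ and the event in \eqref{eq:claim} occur, the maximum in $\cA_{h-1}$ is attained at some $j\ne i$. Apply Lemma~\ref{lem:prop} with $A=\ell_{h-1}/\ell_h^2$ and $B=\ell_{h-1}/3$. The resulting bound is $CJ/\ell_h^2\to0$. This proves \eqref{eq:claim}.

We now return to the source. Only nodes of $K$ speak up to position $p$. So the conditional probability of the event in \eqref{eq:claim}, given $X=x$, is a function $e_\eps(x_K)$ with values in $[0,1]$. It is the same function for every input law.

Choose $j\in S\setminus K$. The $\nu$-marginal of $x_{-j}$ has a positive density on an open set. Hence the $\nu$-marginal of $x_K$ has a positive density on the open set $\proj_K\Sigma$. By \eqref{eq:claim}, $e_\eps\to0$ in Lebesgue measure on $\proj_K\Sigma$. Countably many patches cover $G$. By (R2), $e_\eps\to0$ in measure on all of $\proj_KF$.

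Sum over the critical walls and apply Lemma~\ref{lem:one}(d) with $B=\ell_h$. This gives
$$\PP\{X\in E_i,\ \log a_{i,t}<\ell_h-3\ell_{h+1}\}\to0$$
for each $i$. By Lemma~\ref{lem:one}(c),
$$R+C=J\ge\sum_i\big(\PP\{X\in E_i\}-o(1)\big)(\ell_h-3\ell_{h+1})=(\kappa-o(1))\ell_h .$$

\section{Lower Bounds in Theorem~\ref{thm:plane}}
\label{app:plane}
Entropies in this appendix are in nats, and $C$ denotes an absolute constant. Put $\eta(m)=-m\ln m$ and
$$\Psi(a,b)=\eta(a)+\eta(b)-\eta(a+b)=a\ln\frac{a+b}a+b\ln\frac{a+b}b ,$$
extended to zero arguments by continuity. The function $\Psi$ is homogeneous of degree one and increasing in each argument. The ratio $\Psi(a,b)/b=\Psi(a/b,1)$ decreases in $b$.

Conditioning on all randomness does not increase entropy, so we may take the protocol to be deterministic. The inputs giving one transcript form a product set $A\times B$. On that set the answer is almost everywhere a function of $x$ alone, and also of $y$ alone. The set therefore lies in one Voronoi cell, up to a null set.

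Suppose that an integrable function $\Phi$ on $\Vor$ satisfies
\begin{equation}\label{eq:cal}
\eta(|A||B|)\ge\int_{A\times B}\Phi
\end{equation}
for every product set essentially contained in $\Vor$. Extend $\Phi$ periodically, sum over transcripts and let $T\to\infty$. This gives
\begin{equation}\label{eq:dual}
\Gamma(\Lambda)\ln2\ge\ln(1/q)+q\int_\Vor\Phi .
\end{equation}

\subsection{A Function Satisfying \eqref{eq:cal}}
Use the coordinates $z=|y|-L$ and $s$, where $s=u(x)$ in the upper half of $\Vor$ and $s=u(-x)$ in the lower half. Each half maps onto $\{-L<z<s,\ 0<s<1\}$, and area is carried to area. Define $\Phi=\phi-\ln2$, where
$$\phi(z,s)=\begin{cases}4\ln2-3-2\ln(s-z),&z\ge0,\\ -1-\ln(Ls),&z<0.\end{cases}$$
Over one half, $\phi$ has integral $2\ln2-L\ln L$. Thus $\int_\Vor\Phi=3\ln2-2L\ln(2L)$, and the right side of \eqref{eq:dual} equals $(H_b(q)+3q)\ln2$. Part (a) will follow from \eqref{eq:cal}.

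Fix $A\times B$ of positive area, and put $b=|A|\le1$. Consider one half of the cell. The image of Lebesgue measure on $A$ under $s$ is a measure $\beta$ of mass $b$ and density at most $1$. Let $s_0$ be the least point of its support, so that $s_0+b\le1$. The part of $B$ in this half gives a set of values of $z$ in $[-L,s_0]$. Let $d\le L$ be the measure of its negative part, and $a\le s_0$ the measure of its nonnegative part.

For $z\ge0$, $\phi$ increases in $z$. The integral of $\phi$ over this half of $A\times B$ is therefore at most $\int w\,d\beta$, where
$$w(s)=-d\,(1+\ln(Ls))+\int_{s_0-a}^{s_0}\phi(z,s)\,dz .$$
Since $w$ is nonincreasing,
\begin{equation}\label{eq:d3}
\Delta_3:=\int_{s_0}^{s_0+b}w\,ds-\int w\,d\beta\ge0 .
\end{equation}
Direct integration gives
$$\int_{s_0}^{s_0+b}w\,ds=\eta((d+a)b)-\Delta_1-\Delta_2,$$
where
\begin{align*}
\Delta_1&=(a+b)\Psi(a,b)-4ab\ln2,\\
\Delta_2&=\eta((d+a)b)-\eta(ab)+d\,[\,b\ln(Lb)+\Psi(s_0,b)\,].
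\end{align*}

To see that $\Delta_1\ge0$, put $\xi=(a-b)/(a+b)$. Then
$$\ln2-\frac{\Psi(a,b)}{a+b}=\sum_{k\ge1}\frac{\xi^{2k}}{2k(2k-1)}\le\xi^2\ln2,$$
with strict inequality for $0<|\xi|<1$. This is the claim, since $1-\xi^2=4ab/(a+b)^2$. Moreover, $\Delta_1/(ab)$ is a continuous function of $a/b$ that tends to infinity at $0$ and $\infty$. Hence
\begin{equation}\label{eq:d1}
\Delta_1\ge ab/C\qquad\text{if }a\notin[b/2,2b].
\end{equation}

The quantity $\Delta_2$ is concave in $d$ and vanishes at $d=0$. At $d=L$ it equals $L\Psi(s_0,b)-b\Psi(a,L)$. Therefore
$$\Delta_2\ge db\Big[\frac{\Psi(s_0,b)}b-\frac{\Psi(a,L)}L\Big]\ge0,$$
because $a\le s_0$ and $b\le1\le L$. The bracket is at least $\ln(s_0/b)-\ln4$, so
\begin{equation}\label{eq:d2}
\Delta_2\ge db\qquad\text{if }s_0\ge1/8\text{ and }b\le1/100 .
\end{equation}

Mark the quantities of the other half with primes. The two halves of $A\times B$ have areas $m=(d+a)b$ and $m'=(d'+a')b$. Put $\Delta_0=(m+m')\ln2-\Psi(m,m')\ge0$. Adding the bounds for the two halves gives
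\begin{equation}\label{eq:slack}
\Delta:=\eta(m+m')-\int_{A\times B}\Phi\ \ge\ \Delta_0+\sum_{k=1}^3(\Delta_k+\Delta_k')\ \ge\ 0 .
\end{equation}
This proves \eqref{eq:cal} and the lower bound in (a).

\subsection{The Cost of Asymmetry}
Let $1/3\le c<1/2$. On each half define
$$\chi(z,s)=\mathbf 1\{z\ge1/4\}\min\{1,\delta/(s-z)\}.$$
Integrating over $1/4\le z\le1/2$ and $\delta\le s-z\le1/2$ gives $\int_\Vor\chi\ge(\delta/2)\ln\frac1{2\delta}$. Let $e$ be the integral of $\chi$ over one half of $A\times B$. We will prove
\begin{equation}\label{eq:stab}
e\le C\big(\Delta+\delta(m+m')\big).
\end{equation}
Applied to both halves, this shows that $\Phi+\chi/(2C)-\delta$ satisfies \eqref{eq:cal}. Part (c) then follows from \eqref{eq:dual}.

The rearrangement used above gives
$$e\le\min\Big\{ab,\ \delta\int_0^a\!\!\int_0^b\frac{dv\,dv'}{v+v'}\Big\}
=\min\{ab,\delta\Psi(a,b)\}\le\min\{ab,\delta(a+b)\}.$$
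If $a\notin[b/2,2b]$, then \eqref{eq:stab} follows from \eqref{eq:d1}. So assume $b/2\le a\le2b$. Then
\begin{equation}\label{eq:e}
e\le3b\min\{b,\delta\},\qquad m\ge b^2/2 .
\end{equation}
If $b>1/100$, then $e\le600\,\delta m$ and we are done. So assume $b\le1/100$. We may also assume $e>0$, which forces $s_0\ge1/4$.

Let $r_-=\frac12+\operatorname{ess\,inf}A$ and $r_+=\frac12-\operatorname{ess\,sup}A$. By \eqref{eq:cell}, the values of $s_0$ for the upper and lower halves are the minima of the respective pairs
\begin{equation}\label{eq:pairs}
\Big(\frac{r_-}c,\ \frac{r_+}{1-c}\Big),\qquad\Big(\frac{r_-}{1-c},\ \frac{r_+}c\Big).
\end{equation}
Since $(1-c)/c\le2$, we have $s_0'\ge s_0/2\ge1/8$. Three cases remain.

\emph{Case 1: $d'\ge b/16$.} By \eqref{eq:d2}, $\Delta_2'\ge b^2/16$.

\emph{Case 2: $d'<b/16$ and $a'<b/8$.} Then $m'\le3m/8$. So $\Delta_0\ge(m+m')/C\ge b^2/C$.

\emph{Case 3: $a'\ge b/8$.} The quotients of the two pairs in \eqref{eq:pairs} differ by the factor $((1-c)/c)^2$. In one of the pairs, therefore, the larger entry is at least $(1-c)/c\ge1+4\delta$ times the smaller. Work in the corresponding half and drop any primes. There $s_0\ge1/8$ and $a\ge b/8$.

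On $[s_0,s_0+\delta/2)$, only one of the two branches of $u$ contributes to $\beta$. So $\beta$ has density at most $1-c\le2/3$ on this interval. Subtract the constant $w(s_0+b)$ from $w$ in \eqref{eq:d3}, which leaves $\Delta_3$ unchanged. Every value of $s$ then contributes a nonnegative amount. Keeping only $s\le s_0+\min\{\delta,b\}/2$ gives
$$\Delta_3\ge\frac{\min\{\delta,b\}}6\,\big[w(s_0+b/2)-w(s_0+b)\big].$$
The bracket is at least
$$2a\ln\frac{a+b}{a+b/2}\ge\frac{ab}{a+b}\ge\frac b9 .$$
Hence $\Delta_3\ge b\min\{\delta,b\}/54$.

In each case \eqref{eq:slack} and \eqref{eq:e} give $e\le C\Delta$. This proves \eqref{eq:stab} and completes the proof of Theorem~\ref{thm:plane}.

\end{document}
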